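# Mean-Field Peer-to-Peer Linear Regression Can Be Exponentially Slower on Expanders than on Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

Lalitha, Kilinc, Javidi and Koushanfar proposed a peer-to-peer learning rule that alternates Bayesian updates with geometric averaging of beliefs. For exact beliefs on a finite parameter set, their sample bound is logarithmic in the number $N$ of nodes and improves with the spectral gap. To make the rule tractable, they use mean-field Gaussian beliefs. We show that this approximation can cost exponentially many rounds and can reverse the effect of connectivity.

We study fixed-design Gaussian linear regression in a fixed dimension $d\ge4$, with a correct prior. We take the worst case over local designs, possibly unbalanced, whose pooled design is nearly isotropic. With lazy random walk weights, the number of rounds needed for a fixed accuracy is $\exp(\Theta(N))$ on bounded-degree regular expanders and on tori of dimension at least three. It lies between $\exp(N^c)$ and $\exp(N^{1-c})$ on the two-dimensional torus, and it is at most polynomial on the ring. Exact beliefs need only $O(\log N)$ rounds on the same expanders. The mean-field results follow from lower and upper bounds in terms of the network's Green function.

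## 1 Introduction

In peer-to-peer federated learning, nodes fit a common model to private data while communicating only with their neighbors. Lalitha et al. (2019a) approached this problem through log-linear social learning (Shahrampour et al., 2016; Nedić et al., 2017; Lalitha et al., 2018). Each node applies Bayes' rule and then takes a weighted geometric mean of its neighbors' beliefs. For a finite parameter set, with the other parameters held fixed, their bound on the number of rounds is $O(\log N/(1-\lambda))$, where $1-\lambda$ is the spectral gap.

For neural networks they replace each local posterior by its variational approximation among Gaussians with diagonal covariance. This approach was developed further by Lalitha et al. (2019b), Wang et al. (2022) and Paritosh et al. (2023). The convergence theorems of Lalitha et al. (2019a,b) concern beliefs that are not projected. So do the Gaussian analysis of Nedić et al. (2016) and the contraction rates of Wu and Uribe (2023). Carpentiero et al. (2026) give limits on decentralized performance for finitely many hypotheses.

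We ask how much of the network guarantee survives the mean-field approximation. Our setting is linear regression with fixed inputs, fixed dimension and a nearly isotropic pooled design. Two conclusions emerge.

- **Approximation and decentralization interact.** Exact peer-to-peer learning is fast on an expander, and centralized mean-field learning is fast. Combining the two can require exponentially many rounds.
- **Connectivity can hurt.** Data that require exponentially many rounds on an expander are learned in polynomially many on a ring.

The following example is the source of our lower bounds.

**Example 1 (Two pairs of nodes).** Let $d=4$. Take two adjacent nodes $a,a'$ and, some distance away, two adjacent nodes $b,b'$. In every round they observe noisy labels at the inputs

$$
\begin{aligned}
x_a&=\sqrt S\,(\mathbf u_1-\mathbf u_2),& x_{a'}&=\sqrt S\,(\rho\,\mathbf u_1-\sqrt\rho\,\mathbf u_3),\\
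x_b&=\sqrt S\,(\mathbf u_3-\mathbf u_4),& x_{b'}&=\sqrt S\,(\rho\,\mathbf u_3-\sqrt\rho\,\mathbf u_1).
\end{aligned}\tag{1}
$$

Here the $\mathbf u_s$ are the standard basis vectors, and $\rho$ and $S/N$ are small constants. Every other node observes a single coordinate, and together those nodes supply information $NI$ per round. The four special nodes thus hold a small constant fraction of the information. The factor $\sqrt S$ can equivalently be realized by a batch of order $S$ bounded inputs.

Informally, the example works as follows. Node $a$ measures only $\theta_1-\theta_2$, but its diagonal belief gains precision $S$ in both coordinates. It therefore rebroadcasts their common error as though it were a new measurement. Node $b$ does the same. The nodes $a'$ and $b'$ make each of these errors push up the other.

On an expander, old broadcasts rarely return, so the pushes compound geometrically. This lasts for order $N$ rounds, and afterwards the error decays no faster than $1/n$. On a ring, old broadcasts keep returning and damp the growth.

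Our technical contributions, all in the regression setting above, are these.

- For lazy symmetric weights whose nonzero entries are bounded below, we prove that a plateau of the Green function between times $T$ and $K$ permits error amplification $\exp(\Omega(K/T))$ (Theorem 1). Instability caused by combining stable updates is known for matrix multisplittings (O'Leary and White, 1985) and consensus LMS (Tu and Sayed, 2012). Here the algorithm always converges, and the issue is how long it takes. We know of no earlier superpolynomial lower bound in $N$ for this rule on well-conditioned data.
- For all connected lazy symmetric weights, we prove an upper bound in terms of the same Green function (Theorem 2). The two bounds match, up to the constant in the exponent, on expanders and on tori of dimension at least three (Corollary 1).
- On vertex-transitive graphs of bounded degree, we characterize when the worst-case learning time is at most quasi-polynomial (Corollary 2). Vogels et al. (2022) and Takezawa et al. (2026) showed that the spectral gap is too coarse a description of decentralized SGD. For mean-field beliefs, it can rank networks in the wrong order by an exponential margin.

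**Notation.** We write $\|x\|_A^2=x^\top Ax$. The symbol $\preceq$ is the semidefinite order, while $\le$ between vectors or matrices is entrywise. The $s$-th entry of a vector $x$ is $x(s)$, and the $s$-th diagonal entry of a diagonal matrix $D$ is $D(s)$. The all-ones vector is $\mathbf 1$. Positive constants $c,C$ may change between occurrences. They never depend on $N$, the round, or the design.

## 2 Problem Setup

### 2.1 The Model

There are $N\ge2$ nodes, and the parameter is $\theta^*\sim\mathcal N(0,I_d)$. Node $i$ has a fixed matrix $X_i$ whose rows are its inputs. In round $k$ it observes

$$Y_i^{(k)}=X_i\theta^*+\xi_i^{(k)}.$$

The noise vectors are standard Gaussian and are independent of each other and of $\theta^*$. Let $H_i=X_i^\top X_i$, and let $\Delta_i$ be the diagonal part of $H_i$. Throughout, $d\ge4$ and $\kappa\in(1,3/2]$ are fixed.

**Assumption 1.** The pooled design is nearly isotropic: $I\preceq\frac1N\sum_iH_i\preceq\kappa I$.

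The same bounds then hold for $\frac1N\sum_i\Delta_i$. This is a strong form of global learnability, and $\kappa$ may be arbitrarily close to $1$. The individual $H_i$ may be singular and of very different sizes.

### 2.2 The Communication Network

**Assumption 2.** The weight matrix $W$ is symmetric, stochastic and irreducible, and $W_{ii}\ge1/2$ for all $i$.

The eigenvalues of $W$ then lie in $[0,1]$. Let $\lambda<1$ be the second largest. The spectral decomposition gives $|W^t_{ij}-1/N|\le\lambda^t$ and $W^t_{ij}\le\max_lW^t_{ll}$. It also shows that $W^t_{ii}$ is nonincreasing in $t$ and at least $1/N$. The *Green function* is

$$G(k)=\sum_{t=0}^{k-1}W^t .$$

On an $r$-regular graph, the *lazy walk* has $W_{ii}=1/2$ and weight $1/(2r)$ on each edge.

### 2.3 The Learning Criterion

Let $\mu_i^{(n)}$ be the mean, and hence the mode, of the belief of node $i$ after round $n$. Fix $\varepsilon,\delta\in(0,1)$. The *learning time* $n^*(W)$ is the least $n_0\ge1$ such that

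$$\mathsf P\Big(\max_i\|\mu_i^{(n)}-\theta^*\|>\varepsilon\Big)\le\delta$$

for every $n\ge n_0$ and every design satisfying Assumption 1.

## 3 Mean-Field Peer-to-Peer Learning Algorithm

We apply the rule of Lalitha et al. (2019a, Section 5.2) to this model, with each variational problem solved exactly.

**Algorithm 1.** Every node starts from the belief $\mathcal N(0,I)$. In each round, every node $i$ does the following.

1. It forms the posterior from its current belief and its new labels.
2. It sends its neighbors the diagonal-covariance Gaussian $q_i$ that minimizes $D_{\rm KL}(q_i\,\|\,\text{posterior})$.
3. It adopts the belief proportional to $\prod_jq_j^{W_{ij}}$.

By the formula for the divergence between Gaussians, step 2 keeps the mean and the diagonal of the precision matrix.

Let $\tilde D_i^{(k)}$ be the precision of the message sent in round $k$, and let $f_i^{(k)}$ be its mean minus $\theta^*$. Let $D_i^{(k)}$ and $e_i^{(k)}=\mu_i^{(k)}-\theta^*$ be the precision and error after step 3. Starting from $D_i^{(0)}=I$ and $e_i^{(0)}=-\theta^*$, we have

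$$\tilde D_i^{(k)}=D_i^{(k-1)}+\Delta_i,\qquad (D_i^{(k-1)}+H_i)f_i^{(k)}=D_i^{(k-1)}e_i^{(k-1)}+X_i^\top\xi_i^{(k)},\tag{2}$$

$$D_i^{(k)}=\sum_jW_{ij}\tilde D_j^{(k)},\qquad D_i^{(k)}e_i^{(k)}=\sum_jW_{ij}\tilde D_j^{(k)}f_j^{(k)}.\tag{3}$$

The precisions are deterministic:

$$\tilde D_i^{(k)}=I+\sum_jG_{ij}(k)\Delta_j,\qquad D_i^{(k)}=I+\sum_j\big(WG(k)\big)_{ij}\Delta_j.\tag{4}$$

## 4 Analysis of the Learning Algorithm

### 4.1 Lower Bound on the Learning Time

**Theorem 1.** *For each $w\in(0,1]$ there are $\tau,c,C>0$, depending only on $w,d,\kappa$, with the following property. Let $N\ge2d+6$, and let $W$ satisfy Assumption 2 with all nonzero entries at least $w$. Suppose that $R>0$ and integers $T\ge1$, $K\ge3T$ satisfy, for all $i,j$,*

$$G_{ii}(T)\ge wR,\qquad G_{ij}(K)\le R,\qquad G_{ij}(K)-G_{ij}(T)\le\tau R.\tag{5}$$

*Then there is a design satisfying Assumption 1, with one input per node, such that for all $n\ge1$ and $\varepsilon>0$,*

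$$\mathsf P\Big(\max_i\|\mu_i^{(n)}-\theta^*\|\le\varepsilon\Big)\le C\varepsilon Nn\,\exp\Big(-c\,\frac{\min\{n,K\}}{T}\Big).$$

The proof is in Appendix A.

**Remark 1.** Condition (5) says that a random walk accumulates almost all of its expected returns up to time $K$ by time $T$. The resulting failure is not confined to the four special nodes. For $n\ge K+\log(2N)/(1-\lambda)$, the proof gives the same bound for each individual node, with an extra factor $2N$.

### 4.2 Upper Bound on the Error

For $k\ge1$, define

$$\ell(k)=\min\Big\{T\ge1:\ G_{jj}(T)>\frac{G_{jj}(k)}{4d}\ \text{ for some }j\Big\}.$$

This is the time needed to accumulate a fixed fraction of the expected returns up to time $k$. Note that $\ell(k)\le k$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $k_1=\lceil212d^2N/(1-\lambda)\rceil$. There is $C$, depending only on $d$, such that for all $n\ge k_1$,*

$$\sum_i\mathbb E\|\mu_i^{(n)}-\theta^*\|^2\le\frac{CN^2}{n}\exp\Big(2d\sum_{k=1}^{k_1}\frac1{\ell(k)}\Big).$$

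The proof is in Appendix B. Markov's inequality gives

$$n^*(W)\le k_1+\frac{CN^2}{\varepsilon^2\delta}\exp\Big(2d\sum_{k=1}^{k_1}\frac1{\ell(k)}\Big).\tag{6}$$

**Remark 2.** On every fixed network, the mean squared error has the usual order $O(1/n)$. The exponential cost is therefore invisible in the asymptotic rate. Also, $\ell(k)\ge\max\{1,k/(4dN)\}$, because $G_{jj}(T)\le T$ and $G_{jj}(k)\ge k/N$. Hence $n^*(W)\le\exp\big(CN\log\frac2{1-\lambda}\big)$ for every $W$ satisfying Assumption 2, with $C$ depending on $d,\varepsilon,\delta$.

## 5 Applications

In this section, constants may depend on $d,\kappa,\varepsilon,\delta$ and on the fixed parameters of the graph family. The proofs are in Appendix C.

### 5.1 Rings, Tori and Expanders

By an expander family we mean regular graphs of a fixed degree whose lazy walks have spectral gap bounded away from zero. The torus $\mathbb Z_L^m$ has fixed dimension $m$ and $N=L^m$ nodes.

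**Corollary 1.** *With lazy walk weights, the following bounds hold for all sufficiently large $N$.*

| Network | Spectral gap | Learning time |
|---|---|---|
| Ring | $\Theta(N^{-2})$ | $n^*\le N^C$ |
| Torus, $m=2$ | $\Theta(N^{-1})$ | $\exp(N^c)\le n^*\le\exp(N^{1-c})$ |
| Torus, $m\ge3$ | $\Theta(N^{-2/m})$ | $e^{cN}\le n^*\le e^{CN}$ |
| Expander | $\Theta(1)$ | $e^{cN}\le n^*\le e^{CN}$ |

*In the last two cases, there are designs for which the probability that all nodes have error at most $\varepsilon$ tends to zero, uniformly over $C\log N\le n\le e^{cN}$.*

The ring bound covers every design satisfying Assumption 1, including those that are hard on the other networks. Replacing a three-dimensional torus by one of its Hamiltonian cycles can therefore give an exponential speedup on the same data.

### 5.2 Vertex-Transitive Networks

On a vertex-transitive graph, $\Gamma(k)=G_{ii}(k)$ does not depend on $i$. Let $\Pi$ be the largest integer such that $\Gamma(\Pi T)\le2\Gamma(T)$ for some $T\ge1$. Since $\Gamma(2T)\le2\Gamma(T)$ and $k/N\le\Gamma(k)\le k$, we have $2\le\Pi\le2N$.

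**Corollary 2.** *For lazy walks on connected vertex-transitive graphs of bounded degree,*

$$N^{-C}\exp(c\,\Pi^{c})\le n^*(W)\le N^{\Pi^C}.$$

*In particular, along such a family, $n^*\le\exp((\log N)^{O(1)})$ if and only if $\Pi\le(\log N)^{O(1)}$.*

### 5.3 Comparison with Exact and Centralized Learning

The next statement shows that the exponential cost disappears if either the approximation or the decentralization is removed. Part (a) is a standard calculation, included for comparison.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) If step 2 of Algorithm 1 sends the exact posterior, the learning time is at most $C\log N/(1-\lambda)$ for every $W$ satisfying Assumption 2.*

*(b) A single node that applies the mean-field update to all the data of each round has mean squared error at most $35d/(Nn)$ after round $n$.*

*(c) With a central server, that is, with $W_{ij}=1/N$ for all $i,j$, Algorithm 1 has learning time at most $N^C$.*

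## 6 Discussion and Future Work

The guarantee of Lalitha et al. (2019a) cannot be extended to their mean-field rule with any polynomial dependence on $N$ and $1/(1-\lambda)$. This is so even in dimension four, with a correct prior, exact variational optimization and a nearly isotropic pooled design. There is no conflict with their theorem, which concerns exact beliefs, or with their two-node experiments.

The results have three limitations. The hard designs are unbalanced. The constants in the lower bound are very small and have not been optimized. The upper bounds assume that each node's inputs are the same in every round.

Natural next questions are the exact exponent on the two-dimensional torus, the cases $d=2,3$, and upper bounds for random inputs and directed graphs.

## Appendix A: Proof of Theorem 1

Set

$$\omega=\frac{w^4}3,\qquad\rho=\Big(\frac{\omega^3}{160}\Big)^2,\qquad\gamma=\frac{\rho^2}{\omega},\qquad\tau=\frac{(\kappa-1)\rho^2}{48d},\qquad S=\frac{(\kappa-1)N}8.$$

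Write $h=G(T)$, $g=G(T+2)$ and $\bar G=G(K)$. Then $h_{ij}\le g_{ij}\le\bar G_{ij}\le h_{ij}+\tau R$. Summing the last inequality of (5) over $j$ gives $K-T\le\tau RN$. Since $K\ge 3T$, it follows that

$$T\le\tau RN,\qquad K\le2\tau RN.\tag{7}$$

**Step 1: choosing the nodes.** Suppose $i'$ is equal or adjacent to $i$, and $j'$ is equal or adjacent to $j$. Extending walks by at most one step at each end gives $g_{i'j'}\ge w^2h_{ij}$. Likewise $g_{ij}\ge w^2h_{i'j'}$. Therefore

$$w^2h_{ij}\le g_{i'j'}\le\bar G_{i'j'}\le w^{-2}(h_{ij}+2\tau R).\tag{8}$$

Put $\beta=w^2\rho R/3$, so that $\tau R\le\beta<wR$. Fix a node $a$ and a neighbor $a'\ne a$. We have $h_{aa}>\beta$. On the other hand, $\sum_jh_{aj}=T$, so some $j$ has $h_{aj}\le T/N\le\beta$ by (7). A path from $a$ to $j$ therefore contains adjacent nodes $b',b$ with $h_{ab'}>\beta\ge h_{ab}$.

Consider the pairs $\{a,a'\}$ and $\{b,b'\}$. Use the lower bound in (8) at $(a,a)$, $(b,b)$ and $(a,b')$, and the upper bound at $(a,b)$. Together with (5) and symmetry, this gives

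$$
\begin{aligned}
\omega R&\le g_{ij}\le\bar G_{ij}\le R&&\text{for }i,j\text{ in the same pair},\\
\omega\rho R&\le g_{ij}\le\bar G_{ij}\le\rho R&&\text{for }i,j\text{ in different pairs}.
\end{aligned}\tag{9}
$$

The pairs are disjoint, since every node has $\bar G_{ii}\ge wR>\rho R$.

**Step 2: the design.** Give these four nodes the inputs (1). Divide the remaining nodes into $d$ classes of sizes $N_s\ge N/(2d)$, which is possible because $N\ge2d+6$. Give each node of class $s$ the input $\sqrt{N/N_s}\,\mathbf u_s$.

The classes contribute exactly $NI$ to $\sum_iH_i$. The four special nodes contribute a positive semidefinite matrix of trace at most $8S=(\kappa-1)N$. Thus Assumption 1 holds.

Let $k\le K$. By (4) and (7), the prior and the classes contribute at most $1+2dK\le3dK\le\rho^2SR$ to each diagonal entry of $\tilde D_i^{(k)}$. We add the special nodes using (9), together with $\bar G_{aa}\le g_{aa}+\rho^2R$ and $\rho^2R\le\gamma g_{aa}$:

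$$
\begin{aligned}
\tilde D_a^{(k)}(2)&\le S(\rho^2R+\bar G_{aa})\le(1+2\gamma)Sg_{aa},\\
\tilde D_a^{(k)}(1)&\le S(\rho^2R+\bar G_{aa}+\rho^2\bar G_{aa'}+\rho\bar G_{ab'})\le(1+4\gamma)Sg_{aa},\\
\tilde D_{a'}^{(k)}(3)&\le S(\rho^2R+\bar G_{a'b}+\rho^2\bar G_{a'b'}+\rho\bar G_{a'a'})\le4\rho SR.
\end{aligned}\tag{10}
$$

The same bounds hold after exchanging $(a,a',1,2)$ with $(b,b',3,4)$.

**Step 3: positivity.** In Steps 3 and 4, we run the linear recursion (2)–(3) with zero noise and with $e_i^{(0)}=\mathbf 1$ for all $i$.

For our design, $O_i=\Delta_i-H_i$ is entrywise nonnegative. By Lemma 1 below, the inverse of $\tilde D_i^{(k)}-O_i=D_i^{(k-1)}+H_i$ is also entrywise nonnegative. Hence all $f_i^{(k)}$ and $e_i^{(k)}$ are nonnegative.

Equation (2) can be written as

$$\tilde D_i^{(k)}f_i^{(k)}=D_i^{(k-1)}e_i^{(k-1)}+O_if_i^{(k)}.\tag{11}$$

Since $W$ is doubly stochastic, the vector

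$$M^{(k)}=\sum_iD_i^{(k)}e_i^{(k)}=\sum_i\tilde D_i^{(k)}f_i^{(k)}$$

is entrywise nondecreasing in $k$, starting from $M^{(0)}=N\mathbf 1$. Iterating (3) and (11) gives

$$\tilde D_i^{(k)}f_i^{(k)}=\mathbf 1+\sum_{t=0}^{k-1}\sum_jW^t_{ij}O_jf_j^{(k-t)}.\tag{12}$$

**Step 4: exponential growth.** Define

$$z_a=(1+5\gamma)\mathbf u_1+\mathbf u_2,\quad z_{a'}=\tfrac\omega8\mathbf u_3,\quad z_b=(1+5\gamma)\mathbf u_3+\mathbf u_4,\quad z_{b'}=\tfrac\omega8\mathbf u_1,$$

and $z_i=0$ at all other nodes. We claim that for all $i$ and all $k\le K$,

$$(1+\gamma)\tilde D_i^{(k)}z_i\le\sum_jg_{ij}O_jz_j.\tag{13}$$

Every term on the right is nonnegative. By symmetry, it suffices to check three entries, using (9), (10) and $\gamma\le1/10$.

- *Node $a$, coordinate 2.* The left side is at most $(1+\gamma)(1+2\gamma)Sg_{aa}\le(1+5\gamma)Sg_{aa}$. This is the term $j=a$ on the right.
- *Node $a$, coordinate 1.* The left side is at most
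$$(1+\gamma)(1+4\gamma)(1+5\gamma)Sg_{aa}\le(1+20\gamma)Sg_{aa}\le Sg_{aa}+20\gamma SR.$$
The terms $j=a,a'$ on the right give at least $Sg_{aa}+\omega^2\rho^{3/2}SR/8$. The choice of $\rho$ makes $20\gamma=\omega^2\rho^{3/2}/8$.
- *Node $a'$, coordinate 3.* The left side is at most $2\cdot4\rho SR\cdot\omega/8=\omega\rho SR$. The term $j=b$ on the right is $Sg_{a'b}\ge\omega\rho SR$.

Now put $q=(1+\gamma)^{1/(T+2)}$ and $z_i^{(k)}=q^kz_i/(12NR)$. We show that for $1\le k\le K$,

$$\tilde D_i^{(k)}z_i^{(k)}\le\mathbf 1+\sum_{t=0}^{k-1}\sum_jW^t_{ij}O_jz_j^{(k-t)}.\tag{14}$$

If $k\le T+2$, the left side is at most $\mathbf 1$. Indeed, $q^k\le2$ and $z_i\le2\cdot\mathbf 1$, while $\tilde D_i^{(k)}\preceq(1+\kappa NR)I\preceq3NR\,I$ because $R\ge1$. If $k>T+2$, keep only the terms $t\le T+1$. For these terms $q^{k-t}\ge q^k/(1+\gamma)$, so (14) follows from (13).

Let $y_i^{(k)}=f_i^{(k)}-z_i^{(k)}$. Subtract (14) from (12) and move the term $t=0$ to the left:

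$$(\tilde D_i^{(k)}-O_i)\,y_i^{(k)}\ge\sum_{t=1}^{k-1}\sum_jW^t_{ij}O_jy_j^{(k-t)}.$$

The matrix on the left has a nonnegative inverse. Induction on $k$ therefore gives $y_i^{(k)}\ge0$ for all $k\le K$.

For $T\le k\le K$, we have $\tilde D_a^{(k)}(2)\ge SwR$, and so

$$M^{(k)}(2)\ge SwR\cdot\frac{q^k}{12NR}=\frac{(\kappa-1)w}{96}\,q^k.$$

For $k<T$ this bound also holds, since $M^{(k)}(2)\ge N$ and $q^k\le2$. By monotonicity,

$$M^{(n)}(2)\ge\frac{(\kappa-1)w}{96}\,q^{\min\{n,K\}}\qquad\text{for all }n\ge1.\tag{15}$$

**Step 5: the random process.** Return to the actual algorithm. By linearity, the second coordinate of $\sum_iD_i^{(n)}e_i^{(n)}$ equals $-\langle\alpha,\theta^*\rangle$ plus an independent centered Gaussian. Here $\alpha$ is deterministic and $\langle\alpha,\mathbf 1\rangle=M^{(n)}(2)$. This coordinate is therefore Gaussian with standard deviation at least $\|\alpha\|\ge M^{(n)}(2)/\sqrt d$.

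If every node has error at most $\varepsilon$, the absolute value of this coordinate is at most

$$\varepsilon\sum_iD_i^{(n)}(2)\le\varepsilon N(1+\kappa n)\le3\varepsilon Nn.$$

Bounding the Gaussian density shows that this has probability at most $3\sqrt d\,\varepsilon Nn/M^{(n)}(2)$. The theorem follows from (15) and $\log q\ge\log(1+\gamma)/(3T)$.

For Remark 1, equations (3) and (11) give, in the noiseless recursion,

$$D_i^{(n)}e_i^{(n)}\ge\sum_jW^{n-K}_{ij}D_j^{(K)}e_j^{(K)}\ge\frac{M^{(K)}}{2N}$$

once $\lambda^{n-K}\le1/(2N)$. The same Gaussian argument then applies to node $i$ alone. ∎

We used the following classical fact.

**Lemma 1 (Stieltjes).** *A symmetric positive definite matrix $A$ with nonpositive off-diagonal entries has an entrywise nonnegative inverse.*

*Proof.* The matrix $B=I-A/\|A\|$ is entrywise nonnegative and has spectrum in $[0,1)$. Thus $A^{-1}=\|A\|^{-1}\sum_{t\ge0}B^t\ge0$. ∎

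## Appendix B: Proof of Theorem 2

Let $v_j^{(k)}=\operatorname{tr}\big((D_j^{(k)})^{-1}\Delta_j\big)$, and let $V^{(k)}$ be the $N\times N$ diagonal matrix with these entries.

**Step 1: one round.** Fix node $j$ and round $k$. Abbreviate $D=D_j^{(k-1)}$, $\tilde D=\tilde D_j^{(k)}$, $e=e_j^{(k-1)}$ and $v=v_j^{(k-1)}$. Write $f_j^{(k)}=p_j+\zeta_j$, where

$$p_j=(D+H_j)^{-1}De,\qquad\zeta_j=(D+H_j)^{-1}X_j^\top\xi_j^{(k)}.$$

The vectors $\zeta_j$ are centered and independent of the vectors $p_l$. Since $e=p_j+D^{-1}H_jp_j$,

$$\|p_j\|_D^2+2p_j^\top H_jp_j\le\|e\|_D^2.\tag{16}$$

We also have $\tilde D\preceq(1+v)D$ and $\mathbb E\|\zeta_j\|_{D+H_j}^2=\operatorname{tr}((D+H_j)^{-1}H_j)\le\min\{d,v\}$. Hence

$$\mathbb E\|\zeta_j\|_{\tilde D}^2\le(1+v)\min\{d,v\}\le(d+1)v.\tag{17}$$

For arbitrary vectors $y_j$, let $\hat y_i=(D_i^{(k)})^{-1}\sum_jW_{ij}\tilde D_j^{(k)}y_j$ be the result of the consensus step. Expanding the squares gives

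$$\|\hat y_i\|^2_{D_i^{(k)}}=\sum_jW_{ij}\Big(\|y_j\|^2_{\tilde D_j^{(k)}}-\|y_j-\hat y_i\|^2_{\tilde D_j^{(k)}}\Big).\tag{18}$$

Define $\Psi_i^{(k)}=\mathbb E\|e_i^{(k)}\|^2_{D_i^{(k)}}+d+1$. Equations (16)–(18) imply

$$\Psi^{(k)}\le W(I+V^{(k-1)})\Psi^{(k-1)},\qquad\Psi^{(0)}=(2d+1)\mathbf 1.\tag{19}$$

**Step 2: growth up to round $k_1$.** Put $\mathcal E_k=\sum_i\mathbb E\|e_i^{(k)}\|^2_{D_i^{(k)}}$ and $A_k=W^{1/2}(I+V^{(k)})W^{1/2}$. The matrices in (19) are nonnegative, so that inequality can be iterated. Using $W^{1/2}\mathbf 1=\mathbf 1$, we obtain

$$\mathcal E_{k_1}\le(2d+1)\,\mathbf 1^\top A_{k_1-1}\cdots A_0\mathbf 1\le(2d+1)N\prod_{k<k_1}\|A_k\|.$$

We have $\|A_0\|\le1+\kappa dN$. Lemma 2 below bounds the other factors and gives

$$\mathcal E_{k_1}\le CN^2\exp\Big(2d\sum_{k=1}^{k_1}\frac1{\ell(k)}\Big).\tag{20}$$

**Step 3: later rounds.** Let $k\ge k_1$. By (4) and $\sum_{t\ge0}|W^t_{ij}-1/N|\le1/(1-\lambda)$,

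$$\tfrac k2I\preceq D_j^{(k-1)}\preceq\tilde D_j^{(k)}\preceq3kI.\tag{21}$$

Define

$$E=\sum_j\|e_j^{(k-1)}\|^2_{D_j^{(k-1)}},\quad E'=\sum_i\|\hat p_i\|^2_{D_i^{(k)}},\quad\bar p=\frac1N\sum_jp_j,\quad Q=\sum_j\|p_j-\bar p\|^2,$$

and let $B_j=\Delta_j-2H_j$. From (16), (18) and (21),

$$E'\le E+\sum_jp_j^\top B_jp_j-\frac k2\sum_{i,j}W_{ij}\|p_j-\hat p_i\|^2.$$

Replacing $\hat p_i$ by $\sum_jW_{ij}p_j$ can only decrease the last sum. That sum is therefore at least

$$\sum_j\|p_j\|^2-\sum_i\Big\|\sum_jW_{ij}p_j\Big\|^2\ge(1-\lambda^2)Q\ge(1-\lambda)Q.$$

Assumption 1 gives $\sum_jB_j\preceq-\frac N2I$ and $\sum_j\|B_j\|\le3\sum_j\operatorname{tr}H_j\le5dN$. Expanding around $\bar p$,

$$\sum_jp_j^\top B_jp_j\le-\tfrac N2\|\bar p\|^2+10dN\|\bar p\|\sqrt Q+5dNQ\le-\tfrac N4\|\bar p\|^2+105d^2NQ.$$

Now $k(1-\lambda)/2\ge106d^2N$, and $E'\le3k\sum_j\|p_j\|^2$ by (18) and (21). Consequently

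$$E'\le E-\tfrac14\sum_j\|p_j\|^2\le E-\frac{E'}{12k}.$$

By (17), (18) and (21), the noise adds at most $(d+1)\sum_jv_j^{(k-1)}\le6d^2N/k$ in expectation. Thus

$$\mathcal E_k\le\Big(1-\frac1{13k}\Big)\mathcal E_{k-1}+\frac{6d^2N}k.$$

By induction, $\mathcal E_n\le\max\{\mathcal E_{k_1},78d^2N\}$ for all $n\ge k_1$. The theorem follows from (20) and $D_i^{(n)}\succeq\frac n2I$. ∎

The remaining lemma adapts the Birman–Schwinger argument from the theory of Schrödinger operators.

**Lemma 2.** *For $k\ge1$, we have $\|A_k\|\le1+2d/\ell(k)$.*

*Proof.* Since $W_{ii}\ge1/2$, equation (4) gives

$$D_i^{(k)}\succeq\tfrac12\sum_jG_{ij}(k)\Delta_j.\tag{22}$$

In particular $v_i^{(k)}\le2d$, which settles the case $\ell(k)=1$.

Otherwise let $T=\ell(k)-1$, so that $G_{jj}(k)\ge4d\,G_{jj}(T)$ for all $j$. Because $W^t_{jj}$ is nonincreasing,

$$G_{jj}(k-T)\ge G_{jj}(k)-G_{jj}(T)\ge2d\,G_{jj}(T).$$

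Let $\pi_{ij}$ be the probability that the Markov chain $W$, started at $i$, visits $j$ at one of the times $0,\dots,T-1$. Decomposing at the first such visit,

$$G_{ij}(T)\le\pi_{ij}G_{jj}(T)\le\frac{\pi_{ij}G_{jj}(k-T)}{2d}\le\frac{G_{ij}(k)}{2d}.$$

With (22), this yields $\sum_jG_{ij}(T)\Delta_j\preceq D_i^{(k)}/d$.

Fix a coordinate $s$. Let $y=(\Delta_i(s))_{i\le N}$, and let $V_s$ be diagonal with entries $\Delta_i(s)/D_i^{(k)}(s)$. We have just shown that $V_sG(T)y\le y/d$. The matrix $V_sG(T)$ is nonnegative, and its rows vanish outside the support of $y$. Its spectral radius is therefore at most $1/d$. Since $G(T)$ is positive definite, this means $V_s\preceq G(T)^{-1}/d$.

Summing over $s$ gives $V^{(k)}\preceq G(T)^{-1}$, and so $A_k\preceq W+WG(T)^{-1}$. For $x\in[0,1]$,

$$\frac1{\sum_{t<T}x^t}=1-x+\frac{x^T}{\sum_{t<T}x^t}\le1-x+\frac1T.$$

Therefore $\|A_k\|\le\max_{x\in[0,1]}(2x-x^2+x/T)\le1+1/T\le1+2/\ell(k)$. ∎

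## Appendix C: Proofs for Section 5

### Proof of Corollary 1

The lazy walk on $\mathbb Z_L^m$ has eigenvalues $1-\frac1m\sum_{l=1}^m\sin^2(\pi y_l/L)$, indexed by integer vectors $y$ with $-L/2<y_l\le L/2$. This gives the stated gaps, so $k_1=O(N^3)$ in all four cases. It also gives the standard estimate

$$W^t_{ii}\asymp(1+t)^{-m/2}+1/N.\tag{23}$$

Indeed, $W^t_{ii}$ is the average of the $t$-th powers of the eigenvalues. For the upper bound, each eigenvalue is at most $\exp(-4\|y\|^2/(mL^2))$. For the lower bound, the $t$-th power is at least $3/4$ whenever $\|y\|_\infty\le L/(2\pi\sqrt{1+t})$.

*Ring.* Here $G_{ii}(k)\asymp\sqrt k+k/N$. For $T\le k$, we have $\sqrt T+T/N\le\sqrt{T/k}\,(\sqrt k+k/N)$. Hence $\ell(k)\ge ck$, and the sum in (6) is $O(\log N)$.

*Expanders and tori with $m\ge3$.* In both cases $W^t_{ij}\le C((1+t)^{-3/2}+1/N)$, and so $G_{ii}(k)\asymp1+k/N$ uniformly in $i$. Thus $\ell(k)\ge ck$ for $k\ge CN$. The sum in (6) is $O(N)$, which proves the upper bound.

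For the lower bound, let $R$ be a constant bounding all $G_{ij}(N)$. Let $w=\min\{1/(2r),1/R\}$, where $r$ is the degree, and take $\tau$ from Theorem 1. We have

$$G_{ij}(K)-G_{ij}(T)\le C(T^{-1/2}+K/N).$$

So (5) holds with a large constant $T$ and with $K=\lfloor c_0N\rfloor$ for a small constant $c_0$. Theorem 1 bounds the probability of success in round $n$ by $CNn\,e^{-c\min\{n,N\}}$. This gives the lower bound and the last assertion of the corollary.

*Torus with $m=2$.* Here $G_{ii}(k)\asymp\log(2k)+k/N$. For $\sqrt N\le k\le k_1$, the definition of $\ell$ gives

$$\log(2\ell(k))+\ell(k)/N\ge c(\log N+k/N).$$

This forces $\ell(k)\ge N^{c'}$ for a constant $c'>0$. Since $\log(2\ell(k))=O(\log N)$, it also forces $\ell(k)\ge c'k$ once $k\ge CN\log N$. The sum in (6) is therefore $O(\sqrt N+N^{1-c'}\log N)$, which proves the upper bound.

For the lower bound, take $K=N$ and let $R=C_1\log N$ bound all $G_{ij}(N)$. For every $T\ge\sqrt N$ we have $G_{ii}(T)\ge c_1\log N$. Fix $w=\min\{1/8,c_1/C_1\}$ and the corresponding $\tau$. For $T=\lceil N^{1-\alpha}\rceil$ with $0<\alpha\le1/2$, estimate (23) gives

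$$G_{ij}(N)-G_{ij}(T)\le C(\alpha\log N+1).$$

This is at most $\tau R$ for a small constant $\alpha$ and large $N$. Theorem 1 then applies with $K/T\ge N^\alpha/2$. ∎

### Proof of Corollary 2

Let $w=1/(2r)$, where $r$ bounds the degree. A unit vector $y$ orthogonal to $\mathbf 1$ has two entries differing by at least $N^{-1/2}$. Cauchy–Schwarz along a path joining them gives $y^\top(I-W)y\ge w/N^2$. Hence $1-\lambda\ge w/N^2$ and $k_1\le N^C$.

*Upper bound.* By the definition of $\Pi$, we have $\Gamma((\Pi+1)T)>2\Gamma(T)$ for every $T$. With $s=\lceil\log_2(4d)\rceil$, this gives

$$\Gamma\big((\Pi+1)^s\ell(k)\big)>4d\,\Gamma(\ell(k))>\Gamma(k).$$

Thus $\ell(k)>k/(\Pi+1)^s$, and (6) yields $n^*\le N^{\Pi^C}$.

*Lower bound.* Take $\tau$ from Theorem 1, and now put $s=\lceil1/\tau\rceil$ and $\nu=\lfloor\Pi^{1/s}\rfloor$. If $\nu<3$ or $N<2d+6$, then $\Pi$ is bounded and the claim is trivial.

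Otherwise choose $T_0$ with $\Gamma(\Pi T_0)\le2\Gamma(T_0)$, and set $R=2\Gamma(T_0)$. The increments $\Gamma(\nu^{l+1}T_0)-\Gamma(\nu^lT_0)$, for $0\le l<s$, sum to at most $R$. One of them is therefore at most $\tau R$. Since $W^t_{ij}\le W^t_{ii}$, condition (5) holds with $T=\nu^lT_0$ and $K=\nu T$.

By (7) and $R\le2(K/N+1/(1-\lambda))$, we have $K\le N/(1-\lambda)\le N^C$. Let $c$ be the constant in Theorem 1, and take $n=\lfloor c'e^{c\nu}/N\rfloor$ with $c'$ small. If $n\ge K$, Theorem 1 shows that the learning criterion fails in round $n$, so $n^*>n$. If $n<K$, then $e^{c\nu}\le N^C$ and the claimed bound is trivial. ∎

### Proof of Proposition 1

(a) After round $n$, node $i$ has precision $\Lambda=I+\sum_{t=1}^n\sum_jW^t_{ij}H_j$. Its error is

$$\Lambda^{-1}\Big(-\theta^*+\sum_{t=1}^n\sum_jW^t_{ij}X_j^\top\xi_j^{(n-t+1)}\Big).$$

This is a centered Gaussian with covariance at most $\Lambda^{-1}$, because $(W^t_{ij})^2\le W^t_{ij}$. If $n\ge2\log(2N)/(1-\lambda)$, then $W^t_{ij}\ge1/(2N)$ for $t\ge n/2$, so $\Lambda\succeq\frac n4I$. A Gaussian tail bound and a union bound over the nodes finish the proof.

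(b) Use the notation of Step 1 in Appendix B, with $H=\sum_iH_i$ and a single node. In round $k$ we have $D+H\succeq kNI$ and $kNI\preceq\tilde D\preceq3kNI$. By (16),

$$\|p\|^2_{\tilde D}\le\|e\|_D^2-\tfrac N2\|p\|^2\le\|e\|_D^2-\frac{\|p\|^2_{\tilde D}}{6k}.$$

The noise contributes at most $3\operatorname{tr}((D+H)^{-1}H)\le5d/k$. Thus $\mathcal E_k\le(1-\frac1{7k})\mathcal E_{k-1}+5d/k$, with $\mathcal E_0=d$. It follows that $\mathcal E_n\le35d$, which gives the claim.

(c) Steps 1 and 3 of Appendix B do not use $W_{ii}\ge1/2$, so they apply with $\lambda=0$. All nodes share the same belief, and $D_i^{(k-1)}\succeq kI$. Inequality (19) gives $\Psi^{(k)}\le(1+\kappa d/k)\Psi^{(k-1)}$. Hence $\mathcal E_{k_1}\le N^C$, and Step 3 completes the proof. ∎
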